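# The Value of Foresight in Positive Networks with Quadratic Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** Positive linear systems with coupled input constraints have a sparse optimal feedback when the cost is linear, and knowledge of future inflows cannot improve on it. We determine how much of this survives when the cost is the squared norm of an output. Inflows and output matrices are nonnegative, every state is penalized, and the system is stabilizable. We show that a static, sparse, linear feedback attains the least $\ell_2$-gain among all controllers that respect the constraints, including nonlinear and noncausal ones. On an individual inflow of duration $T$, the feedback given by the quadratic Bellman equation keeps the output norm within a factor $2(1+\log_2T)$ of the optimum in hindsight. The logarithm is necessary, on networks that grow with $T$, but disappears for pure routing with separable cost. Finally, a controller with memory achieves the factor $2+2/\varepsilon$ with a gain within $\sqrt{1+\varepsilon^2}$ of the optimum, and the order $1/\varepsilon$ is best possible.

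## I. Introduction

Stored heat, queued traffic and inventory cannot be negative, and models that respect this are often easier to control than general linear systems [1]. An instance is the class of linear cost networks introduced by Ohlin, Tegling and Rantzer [2], building on [3]. There the inputs are divided into groups, and each group shares a budget that is linear in the state. For a linear cost, the Bellman equation has a linear solution and the optimal feedback is static and sparse. The same feedback remains optimal when new material flows into the network, since each unit can be priced separately. Forecasts of the inflow are therefore worthless.

A linear cost does not express congestion. With a quadratic cost, units of material interact, and the best route for one depends on what arrives later. We ask what foresight is then worth, and which controllers can do without it.

For the worst-case gain, foresight is still worth nothing, and splitting each budget in fixed proportions is optimal. For individual inflows, it is worth at most a factor 2 in norm, regardless of the network. The direct analogue of the controller in [2], the feedback from the quadratic Bellman equation, achieves this factor for pure routing with separable cost. Once the passive dynamics spread material over several nodes, it can lose an unbounded factor, whose order we determine.

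Earlier work on disturbances in this family of problems uses linear costs [4]. For the $\ell_2$-gain of positive systems, Tanaka and Langbort [5] optimize over structured static linear feedback by convex programming. Under input constraints, this leaves open whether nonlinear or dynamic control does better. Sparse static controllers are known to be $H_\infty$-optimal for certain unconstrained systems, such as those with a symmetric stable state matrix [6], [7]. We borrow from those works the use of constant disturbances as a lower bound, but allow hard constraints and need no symmetry.

Comparison with the optimum in hindsight is the subject of competitive control [8], where the ratios depend on the system matrices. Universal ratios are known in scheduling. For squared loads, greedy fractional assignment has cost ratio 4 [9], and this is optimal [10]. The constant 2 for our controller with memory is a transfer of these results; its combination with a nearly optimal gain is our addition. In speed scaling, replanning as if no further jobs will arrive also has cost ratio 4 [11], [12]. We extend that guarantee to routing networks and show that it fails under diffusion. The sharp logarithmic order adapts the Rademacher–Menshov inequality and Menshov's counterexample for orthogonal series [13]. We know of no earlier bound of this kind for replanning.

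Section II defines the problem. Section III contains the main results, on the optimal gain and the Bellman feedback. Section IV gives the controller with memory. The examples in Section V prove the lower bounds, and Section VI concludes.

## II. Preliminaries

### A. Notation

Vector and matrix inequalities hold entrywise. We write $\mathbf 1$ for a vector of ones, $e_k$ for a unit vector and $|\cdot|$ for the Euclidean norm. The norm and inner product of sequences in $\ell_2$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. As in [2], $\min\{a,0\}$ is the smallest number among zero and the entries of $a$. A matrix is *stable* if its spectral radius is less than one.

### B. Problem setup

Consider the network of [2] with an inflow $w$ and an output $z$:

$$
\begin{aligned}
x(t+1)&=Ax(t)+Bu(t)+Fw(t),\qquad x(0)=0,\\
z(t)&=Cx(t)+Du(t),
\end{aligned}\tag{1}
$$

where $F,C,D\ge0$. The input is partitioned into $u_1,\dots,u_M$, some of which may be empty. The matching blocks of $B$ and $D$ are $B_i$ and $D_i$, with columns $B_{ij}$ and $D_{ij}$. An input is *admissible* if $u(t)\in U(x(t))$ for all $t$, where

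$$
U(x)=\{u\ge0:\ \mathbf 1^\top u_i\le E_i^\top x,\ i=1,\dots,M\}
$$

and $E=[E_1\cdots E_M]^\top\ge0$. The cost is $\|z\|^2$.

A *split* $\theta$ consists of vectors $\theta_i\ge0$ with $\mathbf 1^\top\theta_i\le1$. It defines the feedback $u=K_\theta x$ by

$$
u_i=\theta_iE_i^\top x. \tag{2}
$$

Each group thus measures only its own budget. For $x\ge0$, the set $U(x)$ consists exactly of the vectors $K_\theta x$. Put $A_\theta=A+BK_\theta$ and $C_\theta=C+DK_\theta$.

An *inflow* is a nonnegative sequence with finite support. It has *duration* $T$ if $w(t)=0$ for $t\ge T$. Let $\mathrm{OPT}(w)$ be the infimum of $\|z\|$ over all admissible inputs, chosen with knowledge of the whole of $w$, and let

$$
\gamma_*=\sup_{w\ne0}\ \mathrm{OPT}(w)/\|w\|.
$$

A *causal controller* chooses an admissible $u(t)$ as a function of $w(0),\dots,w(t-1)$. Its *gain* is the least $\gamma$ such that $\|z\|\le\gamma\|w\|$ for all inflows. Its *competitive ratio* is the least $\rho$ such that $\|z\|\le\rho\,\mathrm{OPT}(w)$ for all inflows. No controller, causal or not, has gain below $\gamma_*$.

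For the linear stage cost $c^\top z$, the Bellman operator of [2] is

$$
\mathcal B_c(p)=C^\top c+A^\top p+\sum_{i=1}^M\min\{D_i^\top c+B_i^\top p,0\}E_i .
$$

This is the entrywise minimum of $C_\theta^\top c+A_\theta^\top p$ over all splits. Hence $p\le\mathcal B_c(p)$ is equivalent to

$$
p^\top(x-Ax-Bu)\le c^\top(Cx+Du)\quad\text{for all }x\ge0,\ u\in U(x). \tag{3}
$$

## III. Main results

Two assumptions are used throughout.

**Assumption 1.** $A_\theta\ge0$ for every split $\theta$.

**Assumption 2.** The matrix $C$ has no zero column, and $A_{\theta^0}$ is stable for some split $\theta^0$.

*Remark 1.* Assumption 1 says that admissible inputs keep the state nonnegative. It follows from the two assumptions in [2]. Assumption 2 says that every state is penalized and that the network can be drained.

Let $\mathcal Y(\xi)$ be the set of square-summable outputs obtainable from the initial state $\xi\ge0$ without inflow. Given $w$, let $\mathcal Y_t$ be $\mathcal Y(Fw(t))$ delayed by $t+1$ steps.

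**Lemma 1.** *The sets $\mathcal Y(\xi)$ are nonempty, closed and convex, and their elements are nonnegative. Moreover, $\mathcal Y(\xi+\xi')=\mathcal Y(\xi)+\mathcal Y(\xi')$, and the square-summable outputs obtainable under an inflow $w$ form the set $\sum_t\mathcal Y_t$.*

*Proof.* The split $\theta^0$ gives an element of $\mathcal Y(\xi)$. Convexity and nonnegativity are immediate. Admissible trajectories from $\xi$ are uniformly bounded at each fixed time, so a diagonal subsequence argument gives closedness.

Sums of admissible trajectories are admissible. Conversely, any admissible trajectory satisfies $u(t)=K_{\theta(t)}x(t)$ for some sequence of splits. With this sequence fixed, the system is linear. The trajectory is then the sum of the responses to the separate initial states and inflows. Each response is admissible, and its output lies between zero and the total output. ∎

### A. The optimal gain

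**Theorem 1.** *Under Assumptions 1 and 2, the following statements are equivalent for $\gamma\ge0$:*

*(i) $\mathrm{OPT}(w)\le\gamma\|w\|$ for every inflow $w$.*

*(ii) There is a split $\theta$, with $A_\theta$ stable, for which the feedback (2) has gain at most $\gamma$.*

*(iii) The value of the program*

$$
\begin{aligned}
\text{Maximize}\quad&|F^\top p|\ \text{ over }p\ge0,\ c\ge0\\
\text{subject to}\quad&p\le\mathcal B_c(p),\quad|c|\le1
\end{aligned}\tag{4}
$$

*is at most $\gamma$.*

*In particular, a split attains the gain $\gamma_*$. Furthermore, $\gamma_*^2$ is the value of a second-order cone program.*

*Proof.* Clearly (ii) implies (i).

Assume (i). Let $(p,c)$ be feasible in (4), and apply the inflow $w(t)=v:=F^\top p$ for $0\le t<T$. Since $C$ has no zero column, there is a constant $\kappa$ with $p^\top x\le\kappa|Cx|$ for $x\ge0$. Summing (3) along any admissible trajectory gives

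$$
T|v|^2\le\sum_{t<T}c^\top z(t)+p^\top x(T)\le(\sqrt T+\kappa)\|z\| .
$$

Thus $T|v|^2\le(\sqrt T+\kappa)\gamma\sqrt T|v|$. Letting $T\to\infty$ proves (iii).

To show that (iii) implies (ii), denote the value of (4) by $\gamma_F$. The feasible set is compact, because $0\le p\le(I-A_{\theta^0}^\top)^{-1}C_{\theta^0}^\top c$. We construct a stabilizing split with gain at most $\gamma_F$.

*Step 1: a stationary flow.* Suppose first that all entries of $F$ are positive. Then $\gamma_F>0$, since $p=C^\top c$ is feasible for any unit vector $c>0$. Let $(p,c)$ be a maximizer and set $v=F^\top p/\gamma_F$, so that $v>0$ and $|v|=1$. Consider

$$
\begin{aligned}
\text{Minimize}\quad&|Cx+Du|\ \text{ over }x\ge0,\ u\in U(x)\\
\text{subject to}\quad&x=Ax+Bu+Fv.
\end{aligned}\tag{5}
$$

By Assumption 2 this problem is feasible and has compact sublevel sets. Let $(\bar x,\bar u)$ be a minimizer, with output $\bar z$. We have $\bar x\ge Fv>0$, so $\bar z\neq0$.

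We claim that $|\bar z|\le\gamma_F$. Put $c'=\bar z/|\bar z|$. By first-order optimality, $(\bar x,\bar u)$ also minimizes $c'^\top(Cx+Du)$ over the feasible set of (5). Linear programming duality gives a multiplier $p'$ such that $(p',c')$ satisfies (3) and $p'^\top Fv=|\bar z|$. By Assumption 1, $\mathcal B_{c'}$ is monotone and preserves nonnegativity. The positive part $p'_+$ therefore satisfies $p'_+\le\mathcal B_{c'}(p'_+)$. Hence $|\bar z|\le (p'_+)^\top Fv\le\gamma_F$.

On the other hand, (3) gives

$$
\gamma_F=p^\top Fv\le c^\top\bar z\le|\bar z| .
$$

Equality holds throughout, and so $\bar z=\gamma_Fc$.

*Step 2: its split is optimal.* Write $\bar u=K_\theta\bar x$. Since $A_\theta\bar x=\bar x-Fv<\bar x$, the matrix $A_\theta$ is stable. The vector $C_\theta^\top c+A_\theta^\top p-p$ is nonnegative, and its inner product with $\bar x>0$ is $c^\top\bar z-p^\top Fv=0$. It therefore vanishes. The static gain matrix $G=C_\theta(I-A_\theta)^{-1}F$ thus satisfies

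$$
Gv=\gamma_Fc,\qquad G^\top c=F^\top p=\gamma_Fv .
$$

We apply the Schur test. The impulse response matrices $G^{(\tau)}=C_\theta A_\theta^{\tau-1}F$, $\tau\ge1$, are nonnegative and sum to $G$. By Cauchy–Schwarz,

$$
z_l(t)^2\le(Gv)_l\sum_{\tau,k}G^{(\tau)}_{lk}\,\frac{w_k(t-\tau)^2}{v_k}.
$$

Summation over $l$ and $t$ yields

$$
\|z\|^2\le\sum_k\frac{(G^\top Gv)_k}{v_k}\|w_k\|^2=\gamma_F^2\|w\|^2 .
$$

*Step 3: general $F$.* Apply the above to $F+\delta\mathbf 1\mathbf 1^\top$ and let $\delta\downarrow0$. The values of (4) converge to $\gamma_F$, and a subsequence of the splits converges to some $\theta$. Passing to the limit on each finite horizon shows that $\theta$ has gain at most $\gamma_F$.

It remains to arrange stability. Let $R$ be the set of indices $k$ with $(A_\theta^tF\mathbf 1)_k>0$ for some $t\ge0$. The columns of $A_\theta$ indexed by $R$ vanish outside $R$. Finite gain and Assumption 2 give $A_\theta^tF\mathbf 1\to0$, so the diagonal block on $R$ is stable.

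Replace $\theta_i$ by $\theta_i^0$ whenever $E_i$ vanishes on $R$. This changes neither the columns indexed by $R$ nor the gain. For any other $i$, choose $k\in R$ with $E_{ik}>0$, and let $l\notin R$. The entry $(A_\theta)_{lk}$ is zero, and by Assumption 1 it could not become negative if $\theta_i$ were replaced by $\theta_i^0$. Hence $(B_i\theta_i)_l\le(B_i\theta^0_i)_l$. The rows of the new closed-loop matrix outside $R$ are therefore bounded by those of $A_{\theta^0}$. Both diagonal blocks of this block triangular matrix are stable, which proves (ii).

*The cone program.* Let $\beta_i$ be the entrywise maximum of $0$ and the vectors $-B_{ij}$. Assumption 1 says that $\hat A=A-\sum_i\beta_iE_i^\top\ge0$. Thus $\gamma_*^2$ is the maximum of $|v|^2$ over $y=(p,c,q,v)\ge0$ subject to $|c|^2\le1$ and

$$
\begin{aligned}
&p\le C^\top c+\hat A^\top p+E^\top q,&&v\le F^\top p,\\
&q_i\le D_{ij}^\top c+(B_{ij}+\beta_i)^\top p,&&q_i\le\beta_i^\top p .
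\end{aligned}
$$

Each displayed constraint has the form $y_k\le\sum_la_ly_l$ with $a_l\ge0$. In the variables $Y_k=y_k^2$ it is equivalent to $Y_k\le\sum_la_l\sqrt{Y_kY_l}$, which requires one second-order cone per nonzero coefficient. Both $|v|^2$ and $|c|^2$ are linear in $Y$. ∎

When $F>0$, the controller is obtained by solving (4) and then (5). Step 2 shows that $p$ then solves the Bellman equation of [2] for the cost $c^\top z$. The stationary flow decides how to divide each budget among the inputs that tie in that equation.

*Example 1.* Let $A=e_2e_1^\top$, $B=e_3-e_2$, $F=e_1$, $C=I_3$ and $D=0$, with $0\le u\le x_1$. Material enters node 1 and moves to node 2 unless it is diverted to node 3. The split $u=\theta x_1$ has squared gain $1+(1-\theta)^2+\theta^2$. Zero or full actuation gives 2, while $\theta=1/2$ gives $3/2$. The vectors $c=(2,1,1)^\top/\sqrt6$ and $p=(3,1,1)^\top/\sqrt6$ are feasible in (4) and certify that no controller does better.

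### B. The Bellman feedback

The optimal quadratic cost without inflow, $V(x)=\min\{\|y\|^2:y\in\mathcal Y(x)\}$, satisfies

$$
V(x)=\min_{u\in U(x)}\left[|Cx+Du|^2+V(Ax+Bu)\right]. \tag{6}
$$

A *Bellman feedback* applies a minimizer in (6) at every step. This is infinite-horizon model predictive control with zero predicted inflow.

We call (1) a *routing network* if:

- (a) $E=A$, and each $B_{ij}$ has the form $ge_k-e_i$ for some $k$ and $g\ge0$;
- (b) each row of $[C\ \ D]$ has at most one nonzero entry;
- (c) each column of $A$ has at most one nonzero entry.

Condition (b) makes the cost separable, and (c) excludes diffusion. The shortest path dynamics in [2] satisfy (a) and (c).

**Theorem 2.** *Under Assumptions 1 and 2, let $z$ be the output of a Bellman feedback for an inflow $w$ of duration $T\ge1$.*

*(i) In every network, $\|z\|\le2(1+\log_2T)\,\mathrm{OPT}(w)$.*

*(ii) In a routing network, $\|z\|\le2\,\mathrm{OPT}(w)$.*

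*(iii) For arbitrarily large $T$, there are a network satisfying (a) and (b) and an inflow of duration $T$ such that $\|z\|\ge\frac{1}{300}(\log_2T)\,\mathrm{OPT}(w)>0$.*

*Proof.* Statement (iii) is proved in Example 4. For the others, fix any admissible trajectory for $w$ with state $x^*$ and output $z^*\in\ell_2$. By Lemma 1, $z^*=\sum_ty_t^*$ with $y_t^*\in\mathcal Y_t$.

(i) Let $\mathcal Z_t$ be the set of sequences that begin with the realized outputs $z(0),\dots,z(t-1)$ and continue with an element of $\mathcal Y(x(t))$. Its unique element of least norm, $Z_t$, is the plan at time $t$. It satisfies

$$
\langle Z_t,\zeta-Z_t\rangle\ge0\quad\text{for all }\zeta\in\mathcal Z_t. \tag{7}
$$

Let $\mathcal Z_t'\subseteq\mathcal Z_t$ consist of the sequences that begin with $z(0),\dots,z(t)$ and continue in $\mathcal Y(Ax(t)+Bu(t))$. Since $u(t)$ minimizes (6), we have $Z_t\in\mathcal Z_t'$. Lemma 1 gives

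$$
\mathcal Z_{t+1}=\mathcal Z_t'+\mathcal Y_t. \tag{8}
$$

In particular, the plan does not change after time $T$. Thus $Z_T=z$, while $Z_0=0$.

Taking $\zeta=Z_t+y_t^*$ in (7) at time $t+1$ gives

$$
\|Z_{t+1}\|^2-\|Z_t\|^2\le2\langle Z_{t+1},Z_{t+1}-Z_t\rangle\le2\langle Z_{t+1},y_t^*\rangle .
$$

Let $\hat Z$ be the entrywise maximum of $Z_1,\dots,Z_T$. Summing and using $y_t^*\ge0$, we get

$$
\|z\|^2\le2\langle\hat Z,z^*\rangle\le2\|\hat Z\|\,\|z^*\|. \tag{9}
$$

We now bound $\hat Z$. For $\tau\le t$, repeated use of (8) writes $Z_t$ as an element of $\mathcal Z_\tau$ plus a nonnegative sequence. Since $Z_\tau\ge0$, (7) gives $\langle Z_\tau,Z_t\rangle\ge\|Z_\tau\|^2$. Equivalently,

$$
\|Z_t-Z_\tau\|^2\le\|Z_t\|^2-\|Z_\tau\|^2. \tag{10}
$$

For integers $0\le k\le\log_2T$, define entrywise

$$
\Sigma_k=\Big(\sum_{1\le j\le T/2^k}\big(Z_{j2^k}-Z_{(j-1)2^k}\big)^2\Big)^{1/2}.
$$

By (10) and telescoping, $\|\Sigma_k\|\le\|z\|$. The binary expansion of $t\le T$ expresses $Z_t$ as a sum containing at most one of these increments for each $k$. Hence $\hat Z\le\sum_k\Sigma_k$ and $\|\hat Z\|\le(1+\log_2T)\|z\|$. Substitution in (9) proves (i).

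(ii) We first show that $V$ is supermodular, by a standard argument for network flows. Truncate the cost at a horizon $H$, and call the optimal value $V_H$. Introduce nodes $(t,k)$ and $(t,i)'$, and regard the variables as flows on arcs:

- $x_k(t)$ flows from $(t,k)$ to $(t,i)'$ with gain $A_{ik}$, where $i$ is given by (c); a zero column gives gain zero;
- $u_{ij}(t)$ flows from $(t,i)'$ to $(t+1,k)$ with the gain $g$ in (a);
- the unused part of budget $i$ flows from $(t,i)'$ to $(t+1,i)$ with gain 1.

The constraints are nonnegativity and flow conservation, with supplies $\xi$ at time 0. By (b), a flow $f$ on arc $a$ costs $\alpha_af^2$ with $\alpha_a\ge0$. Quadratic programming duality gives

$$
V_H(\xi)=\max_\pi\Big[\sum_k\pi_{(0,k)}\xi_k-\sum_a\varphi_a\big(\pi_{\mathrm{tail}(a)}-g_a\pi_{\mathrm{head}(a)}\big)\Big].
$$

Here $g_a\ge0$ is the gain, $\pi=0$ at time $H$, and $\varphi_a(\sigma)=\sup_{f\ge0}(\sigma f-\alpha_af^2)$ is convex. The bracket is supermodular in $(\xi,\pi)$ on its domain, which is a lattice. Partial maximization preserves supermodularity [14]. The diagonal argument of Lemma 1 gives $V_H\uparrow V$, so $V$ is supermodular.

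Since $V$ is also convex, $V(x+\xi)-V(x)$ is nondecreasing in $x\ge0$ for each $\xi\ge0$. The one-sided derivative $V'(x;\xi)$ is consequently nondecreasing in $x$ and superadditive in $\xi\ge0$. It also satisfies $0=V'(0;\xi)\le V'(x;\xi)\le V(x+\xi)$.

The rest adapts the potential function of [11]. Put $\Psi_t=V'(x(t);x^*(t))$, and let $x_-=x(t+1)-Fw(t)$ and $x_-^*=x^*(t+1)-Fw(t)$. For $\delta\ge0$, (6) gives

$$
V(x(t)+\delta x^*(t))\le|z(t)+\delta z^*(t)|^2+V(x_-+\delta x_-^*),
$$

with equality at $\delta=0$. Differentiating, and then using monotonicity and superadditivity, we obtain

$$
\begin{aligned}
\Psi_t&\le2z(t)^\top z^*(t)+V'(x_-;x_-^*)\\
&\le2z(t)^\top z^*(t)+\Psi_{t+1}-V'(x(t+1);Fw(t)).
\end{aligned}
$$

By convexity, the last derivative is at least $V(x(t+1))-V(x_-)$, which equals $\|Z_{t+1}\|^2-\|Z_t\|^2$. Summing over $t<H$, with $H\ge T$, gives

$$
\|z\|^2\le2\langle z,z^*\rangle+\Psi_H .
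$$

By Assumption 2, both states tend to zero and $V(x)=O(|x|^2)$. Hence $\Psi_H\to0$, and $\|z\|\le2\|z^*\|$. ∎

## IV. Control with memory

The logarithm in Theorem 2 arises because plans are revised: material may be steered away from a planned load that is later moved elsewhere. Algorithm 1 never revises a plan. It adds each new inflow to its commitments greedily, unless this would cost too much relative to the size of the inflow. In that case it uses the split of Theorem 1.

**Algorithm 1: Planning with commitment**

1. Fix a stabilizing split $\theta$ with gain $\gamma_*$, and set $Y_0=0$.
2. For $t=0,1,\dots$, once $w(t)$ has been observed, perform steps 3–5.
3. Let $y_t$ minimize $\|Y_t+y\|$ over $y\in\mathcal Y_t$. Put $\Delta_t=\|Y_t+y_t\|^2-\|Y_t\|^2$.
4. If $\Delta_t\le\varepsilon^2\gamma_*^2|w(t)|^2$, assign to $Fw(t)$ a trajectory with output $y_t$, and set $Y_{t+1}=Y_t+y_t$.
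5. Otherwise, assign to $Fw(t)$ its trajectory under $\theta$, and set $Y_{t+1}=Y_t$.

The applied input is the sum of the inputs of all assigned trajectories. It is causal, and admissible by superposition.

**Theorem 3.** *Under Assumptions 1 and 2, the following statements hold.*

*(i) For every $\varepsilon>0$, Algorithm 1 has gain at most $\sqrt{1+\varepsilon^2}\,\gamma_*$ and competitive ratio at most $2+2/\varepsilon$. If step 4 is performed unconditionally, its competitive ratio is at most 2.*

*(ii) For every $\rho<2$, there is a routing network in which every causal controller has competitive ratio greater than $\rho$.*

*(iii) For every $\varepsilon>0$, there is a routing network in which every causal controller with gain at most $\sqrt{1+\varepsilon^2}\,\gamma_*$ has competitive ratio at least $1/(5\varepsilon)$.*

*Proof.* Statements (ii) and (iii) are proved in Examples 2 and 3. For (i), let $\mathcal P$ and $\mathcal S$ be the times handled by steps 4 and 5. Let $w_{\mathcal P}$ and $w_{\mathcal S}$ be the corresponding parts of $w$, and let $Y$ be the final value of $Y_t$. Then

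$$
\|z\|\le\|Y\|+\gamma_*\|w_{\mathcal S}\|. \tag{11}
$$

We have $\|Y\|^2=\sum_{t\in\mathcal P}\Delta_t\le\varepsilon^2\gamma_*^2\|w_{\mathcal P}\|^2$. The gain bound follows from (11) and Cauchy–Schwarz.

Let $z^*=\sum_ty_t^*$ be any obtainable output in $\ell_2$, decomposed as in Lemma 1. Put $a=\|\sum_{\mathcal P}y_t^*\|$ and $b=\|\sum_{\mathcal S}y_t^*\|$. Nonnegativity gives $a^2+b^2\le\|z^*\|^2$. For $t\in\mathcal P$, first-order optimality of $y_t$ gives

$$
\Delta_t\le2\langle Y_{t+1},y_t\rangle\le2\langle Y_{t+1},y_t^*\rangle\le2\langle Y,y_t^*\rangle .
$$

Summation yields $\|Y\|\le2a$. This is the known greedy bound [9], and it proves the claim when $\mathcal S$ is empty.

For $t\in\mathcal S$, comparison of $y_t$ with $y_t^*$ gives

$$
\varepsilon^2\gamma_*^2|w(t)|^2<\Delta_t\le2\langle Y,y_t^*\rangle+\|y_t^*\|^2 .
$$

Hence $\varepsilon^2\gamma_*^2\|w_{\mathcal S}\|^2\le4ab+b^2\le4\|z^*\|^2$. Substitution in (11) gives $\|z\|\le(2+2/\varepsilon)\|z^*\|$. ∎

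*Remark 2.* Step 3, like (6), is an infinite-horizon convex quadratic problem. We make no claim about the cost of solving it, or about a distributed implementation.

## V. Examples: delayed assignment

All three lower bounds use one construction. There are finitely many *resources* and *junctions*. Each junction $d$ has a time $t_d\ge1$ and a list of *options*. An option is a nonnegative linear combination of resources and of junctions with times at least $t_d+2$. At time $t_d$, the junction divides its mass among its options.

To realize this in the form (1), introduce a state for every junction, option and resource, and set $E=A$.

- If junction $d$ has option states $i,i_1,\dots,i_m$, put $Ae_d=e_i$ and $B_{ij}=e_{i_j}-e_i$. There are no other inputs. Budget $i$ equals $x_d$, so every division of the mass is admissible.
- The column of $A$ for an option state holds the coefficients of that option. Chains of delay states make the mass reach each junction at its own time, and all resources at one common final time.
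- The columns of $A$ for resources are zero.
- Each junction that receives inflow has a column $e_d$ in $F$. In the examples, it receives that inflow at time $t_d-1$.
- We take $D=0$ and $C$ diagonal, with entries 1 on resources and $\eta>0$ elsewhere.

Every $A_\theta$ is nonnegative and nilpotent. Assumptions 1 and 2, the assumptions of [2], and conditions (a) and (b) all hold. If every option has a single term, then (c) holds too. For the inflows considered,

$$
\|z\|^2=|\lambda|^2+O(\eta^2)\|w\|^2
$$

uniformly over admissible inputs, where $\lambda$ is the vector of resource loads and the last term is nonnegative. The parameter $\eta$ is always chosen last.

*Example 2 (the factor 2).* This is the load balancing bound of [10], with a short proof for completeness. Take resources $1,\dots,N$. For every nonempty set $S$ of resources, introduce a junction with time $N+1-\#S$ whose options are the members of $S$.

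For a permutation $\sigma$, put $S_k=\{\sigma(1),\dots,\sigma(k)\}$ and send mass $k^{-1/2}$ to junction $S_k$, for $k=N,\dots,1$. Assigning this mass to $\sigma(k)$ gives $|\lambda|^2=H_N:=\sum_{k\le N}1/k$.

Fix a causal controller and draw $\sigma$ uniformly. When junction $S_k$ decides, $\sigma(j)$ is conditionally uniform on $S_k$ for each $j\le k$. The expected load on $\sigma(j)$ is therefore

$$
\sum_{k=j}^Nk^{-3/2}\ge2\big(j^{-1/2}-(N+1)^{-1/2}\big).
$$

By Jensen's inequality, the expectation of $|\lambda|^2$ is at least $4H_N-16$. Taking $N$ large and then $\eta$ small proves Theorem 3(ii).

*Example 3 (gain against competitive ratio).* Take two resources $a_1$ and $a_2$. A junction at time 1 has the options $a_1$ and $2\varepsilon a_2$. A junction at time 2 has the single option $a_2$. The split that chooses $a_1$ sends the two inflows to separate resources, so $\gamma_*^2\le1+O(\eta^2)$.

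Give the first junction unit mass, and suppose the controller sends a fraction $\phi$ to its second option. The second junction may then receive any mass $v\ge0$. The assumed gain bound therefore implies

$$
1+4\varepsilon^2\phi^2=\sup_{v\ge0}\frac{(2\varepsilon\phi+v)^2}{1+v^2}\le(1+\varepsilon^2)\gamma_*^2 .
$$

For small $\eta$, this forces $\phi\le0.55$. With $v=0$ we get $\|z\|\ge0.45$, whereas $\mathrm{OPT}(w)\le2.25\,\varepsilon$ for small $\eta$. This proves Theorem 3(iii).

*Example 4 (a moving peak).* We build a network in which each arrival finds a peak of planned load on the resource it ought to use. The peak moves on at the next arrival.

*The peak.* Fix an integer $L\ge1$, put $N=4^L$, and define on the integers

$$
h(j)=\sum_{k=0}^{L-1}\max\{0,\,1-|j|/4^k\},\qquad h_t(j)=h(j-t).
$$

The $k$th summand has norm at most $2^k$. Shifting it by one step changes it by $\sqrt2\,2^{-k}$ in norm, so shifting it by $d$ steps changes it by at most $\sqrt2\min\{2^k,d\,2^{-k}\}$. Summing the geometric series gives

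$$
h_t(t)=L,\qquad|h_t|^2\le N,\qquad|h_{t'}-h_t|^2\le32|t'-t| .
$$

All $h_t$ have the same norm, so $h_t^\top(h_{t'}-h_t)\ge-16|t'-t|$.

*One block.* A block has resources $a_j$ for $|j|\le2N$, and $b_\tau,b'_\tau$ for $1\le\tau\le N$. We identify resources with unit vectors. For $0\le t\le N$, define

$$
\begin{aligned}
o_t&=\sum_jh_t(j)a_j+\sum_{\tau\le t}15b'_\tau+\sum_{\tau>t}(5b_\tau+10b'_\tau),\\
\lambda_t&=o_t+\sum_{\tau\le t}20b_\tau .
\end{aligned}
$$

Then $\lambda_0=o_0$ and $|o_0|^2\le126N$. In $\lambda_t$, the loads on $(b_\tau,b'_\tau)$ are $(20,15)$ for $\tau\le t$ and $(5,10)$ for $\tau>t$. Replacing $o_t$ by $o_{t'}$ affects $|t'-t|$ of these pairs. In each, it moves 5 units to the resource whose load is higher by 5. Consequently,

$$
\lambda_t^\top(o_{t'}-o_t)\ge(25-16)|t'-t|>0\qquad\text{for }t'\ne t. \tag{12}
$$

*The network.* Take blocks $k=0,\dots,L$, indicated by superscripts. Put $T=LN+1$ and $\delta=1000/L$. There are three kinds of junctions.

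- A *pool* $P_k$ for each block, with time $T+2$ and options $2^ko_t^{(k)}$, $0\le t\le N$.
- A starting junction, with time 1 and the single option $P_0$.
- A *job* $(k,t)$ for $0\le k<L$ and $1\le t\le N$, with time $1+kN+t$. Its *short* option is $2^k\delta a_t^{(k)}$, and its *long* option is $20\cdot2^kb_t^{(k)}+P_{k+1}/N$.

The starting junction and every job receive unit inflow. This inflow has duration $T$.

*Every job takes the long option.* Suppose this holds for all jobs before $(k,t)$. No pool has yet decided. Consider the plan in which job $(k,t)$ takes the long option, pools $P_j$ with $j<k$ take option $N$, pool $P_k$ takes option $t$, and pool $P_{k+1}$ takes option 0. The pools up to $P_k$ have mass 1, pool $P_{k+1}$ has mass $t/N$, and later pools are empty. The planned loads are

$$
2^j\lambda_N\ \text{ in blocks }j<k,\qquad2^k\lambda_t\ \text{ in block }k,\qquad2^{k+1}\tfrac tN\lambda_0\ \text{ in block }k+1 .
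$$

Price each resource by its planned load, which is half the gradient of $|\lambda|^2$. By (12), every nonempty pool uses its unique cheapest option. The short option of the job costs $4^k\delta L=1000\cdot4^k$. The long option costs

$$
400\cdot4^k+4^{k+1}\frac{t\,|o_0|^2}{N^2}\le904\cdot4^k .
$$

The plan is thus the unique minimizer of the linearized cost over the polytope of state trajectories. It remains a minimizer when the gradient is perturbed by $O(\eta^2)$, for small $\eta$, and so it minimizes the quadratic cost. That cost is strictly convex in the state trajectory, so every Bellman feedback takes the long option. Since there are finitely many jobs, one $\eta>0$ serves for the whole induction.

*The costs.* Each of the $N$ resources $b_\tau^{(L-1)}$ ends with load at least $20\cdot2^{L-1}$. Hence $\|z\|^2\ge100N^2$.

In hindsight, let every job take the short option and let $P_0$ take option 0. All other pools stay empty, and

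$$
|\lambda|^2\le2|o_0|^2+2\delta^2N+\sum_{k=1}^{L-1}4^k\delta^2N\le252N+\tfrac12\delta^2N^2<\frac{10^6N^2}{L^2},
$$

where we used $N\ge4$ and $N\ge L^2$. For small $\eta$, it follows that $\|z\|\ge\frac{L}{100}\mathrm{OPT}(w)$. Since $T\le8^L$, this proves Theorem 2(iii).

## VI. Conclusion

For the networks considered here, a quadratic cost preserves the static and sparse form of the optimal controller, provided performance is measured by the worst-case gain. On individual inflows, foresight can reduce the output norm by a factor of at most 2. Replanning with the Bellman equation meets this bound in routing networks, while under diffusion its worst-case loss has order $\log T$. The constants in the logarithmic bound and in the trade-off of Theorem 3 remain to be determined. It is also open whether some memoryless or distributed feedback has a competitive ratio bounded over all networks.
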